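# Eigenvector overlaps for intersecting time periods: a sharp lower bound and the limits of the Gaussian formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riabov, Tikhonov and Bouchaud expressed the eigenvector overlaps of two Gaussian sample covariance matrices with intersecting time periods through the limiting spectrum alone. We determine how far this extends for i.i.d. observations and periods of equal length, proportional to the dimension. Under a second moment bound, their formula holds exactly when the ridge leverage scores concentrate. For Spearman matrices of Gaussian data with population eigenvalues bounded below, it holds exactly when there is no market mode. For conditionally i.i.d. assets, Spearman and Kendall matrices obey another explicit law. No formula in terms of the limiting spectrum covers all copulas: when the dimension is at most the period length, we construct two with the same limiting Spearman spectrum whose principal subspace overlaps are the largest and the smallest possible. The smallest value comes from a sharp inequality that holds in every dimension without moment assumptions.

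## I. Introduction

Eigenvectors of a large empirical covariance matrix move as the observation window slides, even when the law of the data is fixed. Detecting a change in that law therefore requires a benchmark for the movement caused by noise. Bun, Bouchaud and Potters [2] gave one for disjoint periods, and Riabov, Tikhonov and Bouchaud [1] extended it to periods sharing a fraction $t$ of their days. Its attraction is that the unknown population covariance drops out. Only the sample spectrum, the aspect ratio $q$ and $t$ are needed.

Ref. [1] expects the formula to persist for non-Gaussian data with a second moment. It also proposes Spearman or Kendall correlations as a protection against heavy tails, and asks whether the formula extends to them. We answer these questions for i.i.d. days, periods of equal length and fixed spectral parameters.

1. We prove a lower bound on overlaps that holds for every law and every dimension, and is sharp (Theorem 1).
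2. Under a second moment bound and for $t<1$, the formula of [1] holds if and only if the leverage scores concentrate. Their variance bounds its error from below (Theorem 2).
3. For Gaussian data with correlation matrix $\Sigma$ bounded below, and $t<1$, the formula holds for Spearman matrices if and only if $\|\Sigma\|=o(N)$ (Theorem 3). Thus ranking can destroy a benchmark that was correct for the raw data.
4. For conditionally i.i.d. assets, we compute the true Spearman and Kendall overlaps (Theorem 4).
5. For $q\le1$, two models can share their limiting Spearman spectrum and have different overlaps. On a family of spectra we find the exact minimax error of any benchmark based on the limiting spectrum. On that family the formula of [1] can make the largest error possible (Theorem 5).

Earlier rigorous results give sufficient conditions. Lin and Pan [3] proved two-resolvent local laws, which cover disjoint samples. Two-resolvent limits for intersecting samples appear in work on ridge ensembles and cross-validation [4,5], for linear images of independent entries with more than two moments. Koman [6] gives a first-order null for the motion of spectral projectors. The role of quadratic forms in the Marchenko–Pastur law is due to Bai and Zhou [7] and Yaskov [8].

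For rank correlations, the earlier work known to us does not treat two-period overlaps. Limiting spectra are known for Kendall matrices under independence [9], and for both kinds under weak dependence [10,11]. The closest work is that of Bouchaud, Bousseyroux, Espana and Smerlak [12], who found the Spearman spectrum for conditionally i.i.d. assets. Their result does not decide the overlap question, because such a spectrum can also be that of a model obeying the formula of [1]. This is how we prove Theorem 5.

We give the main ideas in the text and the longer proofs in the Supplementary Material (SM).

## II. Model

Let $y_s\in\mathbb R^N$ be i.i.d. Let $I,\tilde I$ be two sets of $n$ days, with $T_B$ days in common. Put

$$W=\frac1n\sum_{s\in I}y_sy_s^\top,\qquad \tilde W=\frac1n\sum_{s\in\tilde I}y_sy_s^\top,\qquad C=\mathbb E\,y_sy_s^\top .\tag{1}$$

Except in Section III, we assume $\mathbb E\|y_s\|^2\le N$, $N/n\to q\in(0,\infty)$ and $T_B/n\to t$. We write $\tau=N^{-1}\operatorname{Tr}$ and $\|A\|_1=\tau|A|$.

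If $(\nu_j,\mathbf u_j)$ and $(\tilde\nu_\ell,\tilde{\mathbf u}_\ell)$ are the eigenpairs of the two matrices, their *overlap measure* is

$$\Pi_N=\frac1N\,\mathbb E\sum_{j,\ell}\langle\mathbf u_j,\tilde{\mathbf u}_\ell\rangle^2\,\delta_{(\nu_j,\tilde\nu_\ell)} .$$

These probability measures are tight. Passing to a subsequence, we assume that $\Pi_N\to\Pi$ weakly. Both marginals of $\Pi$ equal the limiting spectrum $\mu$. For $\lambda,\tilde\lambda>0$, let $G=(W+\lambda)^{-1}$, $\tilde G=(\tilde W+\tilde\lambda)^{-1}$ and

$$g=\lim\mathbb E\,\tau[G],\qquad \psi=\lim\mathbb E\,\tau[G\tilde G].\tag{2}$$

The function $\psi$ is the double Stieltjes transform of $\Pi$ and determines it. A tilde on a scalar function means evaluation at $\tilde\lambda$.

Set $b=1-q(1-\lambda g)$ and $\theta=t+(1-t)/b$. At $z=-\lambda$ and $\tilde z=-\tilde\lambda$, the result of [1] reads $\psi=\psi_{\rm d}$, where

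$$\psi_{\rm d}=\frac{\tilde\theta g-\theta\tilde g}{\tilde\lambda\tilde\theta-\lambda\theta},\qquad\lambda\ne\tilde\lambda .\tag{3}$$

Step 1 of the SM gives this rewriting. We say that *the Gaussian formula holds* if $\psi=\psi_{\rm d}$ for all $\lambda\neq\tilde\lambda$, with $g$ taken from the true limiting spectrum.

The same definitions apply to rank correlations of i.i.d. vectors $x_s$ with continuous marginals. The Spearman matrix $S$ is the correlation matrix of the ranks within the period $I$. The Kendall matrix is

$$K=\binom n2^{-1}\sum_{s<r,\ s,r\in I}\operatorname{sgn}(x_s-x_r)\operatorname{sgn}(x_s-x_r)^\top .$$

The matrices $\tilde S$ and $\tilde K$ are computed from $\tilde I$.

## III. A Universal Lower Bound

We first ask how small the overlaps of i.i.d. data can be. The matrix $R=\lambda(W+\lambda)^{-1}$ is a smoothed projector onto the eigenvectors with eigenvalue below $\lambda$.

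**Theorem 1.** *Let $N$, $n$ and the law of $y_s$ be arbitrary, and let $t=T_B/n$. Define $R$ and $\tilde R$ with the same $\lambda>0$, and put $r_k=\mathbb E\,\tau[R^k]$. Then*

$$\boxed{\ \mathbb E\,\tau[R\tilde R]\ \ge\ \frac{r_2^2}{r_2+(1-t)(1-r_1)}\ }\tag{4}$$

*and consequently*

$$\frac12\,\mathbb E\,\tau[(R-\tilde R)^2]\le\frac{(1-t)\,r_1(1-r_1)}{1-t+t\,r_1}.\tag{5}$$

*For every $r_1,t\in(0,1)$, equality in (4) and (5) is approached by a sequence of examples.*

*Proof.* Let $W_B$ be the part of the sum $W$ that comes from the shared days. Put $G_B=(W_B+\lambda)^{-1}$ and $R_B=\lambda G_B$, so that $0\le R\le R_B\le1$. By exchangeability of the days,

$$1-\mathbb E\,\tau[R_B]=\mathbb E\,\tau[G_BW_B]\ge\mathbb E\,\tau[GW_B]=t\,\mathbb E\,\tau[GW]=t(1-r_1).$$

Hence $\mathbb E\,\tau[R_B-R]\le\delta:=(1-t)(1-r_1)$.

Let $w=\mathbb E\,\tau[RR_B]$. The trace of a product of two positive semidefinite matrices is nonnegative. Applied to $R(R_B-R)$ and to $(1-R_B)(R_B-R)$, this gives

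$$w\ge r_2,\qquad \mathbb E\,\tau[R_B^2]\le w+\delta .$$

Given the shared days, $R$ and $\tilde R$ are i.i.d. with some mean $\bar R$, and $w=\mathbb E\,\tau[\bar RR_B]$. By Cauchy–Schwarz,

$$\mathbb E\,\tau[R\tilde R]=\mathbb E\,\tau[\bar R^2]\ge\frac{w^2}{w+\delta}\ge\frac{r_2^2}{r_2+\delta}.$$

The left side of (5) is therefore at most $r_2\delta/(r_2+\delta)$, and $r_2\le r_1$ gives (5). Sharpness is shown in Step 6. ∎

## IV. The Range of the Gaussian Formula

The *leverage score* of a day $s\in I$ is $h_s(\lambda)=n^{-1}y_s^\top Gy_s\in[0,1)$. It is computed from a single period, and its mean tends to $1-b$.

**Theorem 2.** *Let $t<1$. The Gaussian formula holds for $(W,\tilde W)$ if and only if $\operatorname{Var}h_s(\lambda)\to0$ for every $\lambda>0$. Moreover, for every $\lambda>0$,*

$$\lim_{\tilde\lambda\to\infty}\tilde\lambda^2(\psi_{\rm d}-\psi)\ \ge\ \frac{1-t}{q}\,\limsup_{N\to\infty}\operatorname{Var}h_s(\lambda).\tag{6}$$

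*The condition is satisfied when $y_s=C^{1/2}\varepsilon_s$, where $\tau[C]\le1$ and $\varepsilon_s$ has i.i.d. entries from a fixed law of mean zero and variance one.*

So the expectation of [1] is correct for independent entries, whatever the norm of $C$. The condition does not involve $t$, so intersecting periods neither enlarge nor reduce the range of validity.

Sufficiency has a direct proof. Removing one day at a time gives, with $\chi=\lim\mathbb E\,\tau[G\tilde GC]$,

$$\tilde g-\lambda\psi=b\tilde b\,\tilde\theta\chi,\qquad g-\tilde\lambda\psi=b\tilde b\,\theta\chi .\tag{7}$$

Eliminating $\chi$ yields (3). For necessity, the limit $\tilde\lambda\to\infty$ reduces (3) to the Ledoit–Péché identity [13]. Its error is a gap in Jensen's inequality, of the kind that separates leave-one-out from generalized cross-validation [14].

**Theorem 3.** *Let $t<1$ and $x_s\sim\mathcal N(0,\Sigma)$, with $\Sigma$ a correlation matrix. If $\|\Sigma\|=o(N)$, the Gaussian formula holds for $(S,\tilde S)$. Conversely, if $\Sigma\ge\kappa I_N$ for a fixed $\kappa>0$ and the formula holds for $(S,\tilde S)$, then $\|\Sigma\|=o(N)$.*

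An eigenvalue of order $N$ is a market mode. By Theorem 2 it is harmless for the sample covariance matrix of the same data. For ranks it matters because a large market move pushes the exposed assets towards extreme ranks and compresses their individual noise. The market factor then acts on the bulk as a random volatility. Some lower bound on $\Sigma$ is needed, since the formula holds trivially when all assets coincide.

## V. Computing the Overlap with a Common Factor

Let $f_s$ be i.i.d. labels. Given the labels, let the $x_{is}$ be independent with distribution functions $F_{f_s}$. Assume that this family and the law of the labels do not depend on $N$, and that $F=\mathbb E F_f$ is continuous. We call this an *exchangeable model*. The basic example is the equicorrelated Gaussian model $x_{is}=\sqrt\rho\,f_s+\sqrt{1-\rho}\,\varepsilon_{is}$.

Define the conditional rank variance

$$\xi(f)=12\operatorname{Var}\bigl(F(x)\mid f\bigr).$$

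For independent $x\sim F_f$ and $x'\sim F_{f'}$, write the Hoeffding decomposition

$$\operatorname{sgn}(x-x')=m(f,f')+a(x;f,f')-a(x';f',f)+e .\tag{8}$$

Here $m$ is the mean given the labels, each $a$ is centred, and $e$ has mean zero when either $x$ or $x'$ alone is integrated out. Let

$$\mathcal T_f=2\,\mathbb E_{f'}\bigl[a(\cdot\,;f,f')\otimes a(\cdot\,;f,f')\bigr].$$

This is a positive operator on $L^2(F_f)$, with trace bounded uniformly in $f$.

**Theorem 4.** *In an exchangeable model, the overlap measures of $(S,\tilde S)$ and of $(K,\tilde K)$ converge. In both cases, for $\lambda\ne\tilde\lambda$,*

$$\boxed{\ \frac1\psi=\frac{1-t}{g\tilde g}+t\,\frac{\tilde\lambda-\lambda}{g-\tilde g}\ }\tag{9}$$

*where $g$ is the unique positive solution of*

$$\frac1g=\lambda+c+\mathbb E\operatorname{Tr}\frac{\mathcal T}{1+qg\mathcal T}.\tag{10}$$

*For Spearman, $c=0$ and $\mathcal T$ is the scalar $\xi(f)$. For Kendall, $c=\mathbb E e^2$ and $\mathcal T=\mathcal T_f$.*

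*Suppose $t<1$. The Gaussian formula holds for Spearman if and only if $\xi$ is almost surely constant. In the equicorrelated Gaussian model with $0<\rho<1$, it fails for Kendall, even after subtracting any multiple of the identity and restricting to large $\lambda,\tilde\lambda$.*

The Spearman case of (10) is Theorem 4.1 of [12], proved there for $\xi>0$. Equation (9) has the form that subordination gives for a process with free increments [15]. The point here is that both rank matrices obey it. For Kendall, the contribution of a day is in general not of rank one, so the linearization of [10] does not apply.

## VI. Same Spectrum, Different Overlaps

Formulas (3) and (9) both use only the limiting spectrum. One might hope for a single formula that includes both. We now rule this out.

A *sector model* is a Gaussian vector made of $\lfloor\sqrt N\rfloor$ independent blocks of nearly equal size. Each block is equicorrelated, with its own correlation in $[0,1]$.

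Suppose that $\mu(\{0\})=1-\alpha$ with $0<\alpha<1$. Let $P$ and $\tilde P$ project onto the top $\lfloor\alpha N\rfloor$ eigenvectors of the two matrices, and define

$$\mathcal O=\lim\frac{\mathbb E\operatorname{Tr}P\tilde P}{\alpha N},\qquad \Delta=\frac{(1-t)(1-\alpha)}{1-t\alpha}.$$

**Theorem 5.** *Let $q\le1$ and $t<1$.*

*(a) Take an exchangeable model in which $\xi\le1$ and $\xi$ is not almost surely constant. There is a sector model with the same limiting Spearman spectrum and a different limiting overlap measure. This applies to every equicorrelated Gaussian model with $0<\rho<1$.*

*(b) For every sample covariance or Spearman model of Section II with $\mu(\{0\})=1-\alpha$,*

$$1-\Delta\le\mathcal O\le1 .\tag{11}$$

*For every $\alpha\in(0,1)$, the two ends are attained by two Spearman models with the same limiting spectrum $\mu_\alpha$.*

*(c) Among models with spectrum $\mu_\alpha$, the minimax error of a prediction of $\mathcal O$ from $(\mu,q,t)$ is exactly $\Delta/2$. The Gaussian formula predicts $\mathcal O=1$, and its worst-case error is $\Delta$.*

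The model attaining the lower end has two regimes. Put $p=\alpha q$. On each day, with probability $p$ the $N$ returns are independent and uniform on $[0,p]$. Otherwise they all equal one uniform variable on $[p,1]$.

For disjoint periods, (11) is the whole interval $[\alpha,1]$. The same spectrum is then compatible with a principal subspace that does not move, and with one whose overlap is that of two independent random subspaces.

The limiting spectrum does not record outliers, and these differ between the two rank models. For sample covariance matrices, even the full list of eigenvalues of one period does not separate the analogous models. Step 6 shows that, for $N\le n$, Gaussian vectors with a random daily variance give exactly the same eigenvalue law as Gaussian vectors with a covariance $C$ drawn once at random.

## VII. Example & Conclusion

In the equicorrelated Gaussian model, differentiating the bivariate normal distribution function in its correlation gives

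$$\xi(f)=\frac6\pi\int_0^{\frac{1-\rho}{2-\rho}}\exp\Bigl(-\frac{\rho f^2}{(2-\rho)(1+s)}\Bigr)\frac{ds}{\sqrt{1-s^2}} .\tag{12}$$

For $0<\rho<1$ this is nonconstant and at most $\frac6\pi\arcsin\frac12=1$.

A simple measure of eigenvector motion is $\int(\nu-\tilde\nu)^2\,d\Pi$. Expanding (9) and (3) at infinity shows that its true Spearman value is $2q(1-t)\,\mathbb E\xi^2$, whereas the Gaussian formula predicts $2q(1-t)(\mathbb E\xi)^2$. The ratio follows from (12) and $\mathbb Ee^{-kf^2}=(1+2k)^{-1/2}$. It lies between $1.06$ and $1.10$ at $\rho=1/2$, and tends to $3/\sqrt5\approx1.34$ as $\rho\to1$. This excess motion persists as $N\to\infty$, for data that are exactly Gaussian and i.i.d.

A shortfall of overlap relative to (3) is therefore not by itself evidence of non-stationarity. The spread of the leverage scores indicates whether (3) applies, and (4) holds regardless.

We have not treated unequal periods or spectral parameters approaching the spectrum as $N$ grows. Nor have we found a criterion like Theorem 3 for Kendall matrices with general $\Sigma$.

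## Supplementary Material

### Step 1. Rewriting the Gaussian formula

The function $b/\lambda$ is the Stieltjes transform at $-\lambda$ of the limiting spectrum of the $n\times n$ Gram matrix. Hence $b>0$, and $\lambda\theta=t\lambda+(1-t)\lambda/b$ is strictly increasing. So (3) is well defined for $W$ and for $S$.

In our variables, the expression for $\tau[\mathcal F_{12}]$ in [1] gives

$$\psi_{\rm d}=X_0+\frac{tq\,b\tilde b\,X_1^2}{1-tq\,b\tilde b\,X_2},\qquad X_j=\tau\bigl[C^j(bC+\lambda)^{-1}(\tilde bC+\tilde\lambda)^{-1}\bigr].$$

There $g=\tau[(bC+\lambda)^{-1}]$, and $C$ is eliminated through

$$bX_1+\lambda X_0=\tilde g,\qquad bX_2+\lambda X_1=\frac{1-\tilde b}{q\tilde b},$$

and their mirror images. With $\chi=X_1/(1-tq\,b\tilde bX_2)$, we get

$$\tilde g-\lambda\psi_{\rm d}=b\chi\bigl[1-tq\tilde b(bX_2+\lambda X_1)\bigr]=b\tilde b\,\tilde\theta\chi .$$

This equation and its mirror image are (7), and they give (3).

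The printed identity for $\tau[\mathcal MC\tilde{\mathcal M}C]$ in [1] has a sign misprint, visible at $C=I_N$, which carries over to the denominator of the boxed formula there. Equation (3) is the corrected version.

### Step 2. Removing large days and large directions

Call a model *regular* if it has the following two properties.

- **(U1)** The variables $\|y\|^2/N$ are uniformly integrable.
- **(U2)** $\epsilon(L):=\sup_N\tau[C\mathbf 1_{C>L}]\to0$ as $L\to\infty$.

Splitting $C$ at level $L$ gives, for every matrix $A$,

$$|\tau[AC]|\le L\|A\|_1+\epsilon(L)\|A\|.\tag{S1}$$

**Lemma 1.** *Along a subsequence, (U1) can be arranged by replacing $y$ with $y\mathbf 1_{\|y\|^2\le L_NN}$ for some $L_N\to\infty$. Property (U2) can be arranged by replacing $y$ with $Qy$, where $Q$ is a spectral projector of $C$ of corank $o(N)$. Any smaller orthogonal projector of corank $o(N)$ also works. These operations preserve $g$ and $\psi$, and change $h_s$ by $o(1)$ in $L^1$.*

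*Proof.* Let $Z_N\ge0$ have bounded means. Pass to a limit $Z$ in law, and let $L_N\to\infty$ so slowly that $\mathbb E Z_N\mathbf 1_{Z_N\le L_N}\to\mathbb EZ$. The truncated variables converge in law and their means converge, so they are uniformly integrable.

Apply this to $\|y\|^2/N$, and then to a uniformly chosen eigenvalue of $C$. Markov's inequality gives the bound on the corank. Projecting further preserves (U1), and preserves (U2) by eigenvalue interlacing.

Each operation changes the $N\times n$ data matrix $Y$ by a matrix of expected rank $o(N)$. The same then holds for $G$, for $\tilde G$, and for $1-\lambda(Y^\top Y/n+\lambda)^{-1}$, whose diagonal entries are the $h_s$. These matrices have bounded norm, so the changes are $o(N)$ in expected trace norm. Exchangeability of the days finishes the proof. ∎

Let $G^{(s)}$ be the resolvent with day $s$ omitted, and put $\gamma_s=n^{-1}y_s^\top G^{(s)}y_s$. For $s\in I$, the Sherman–Morrison formula gives

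$$1-h_s=\frac1{1+\gamma_s},\qquad Gy_s=(1-h_s)G^{(s)}y_s .\tag{S2}$$

**Lemma 2.** *Assume (U2). Suppose that $N^{-1}(y^\top Ay-\operatorname{Tr}AC)\to0$ in probability for every sequence of deterministic symmetric $A$ with $\|A\|\le1$. Then $\operatorname{Var}h_s\to0$.*

*Proof.* By independence, $\gamma_s-q\,\tau[G^{(s)}C]\to0$ in probability. The trace is within $\epsilon(L)/\lambda$ of $\tau[G^{(s)}C\mathbf 1_{C\le L}]$. Resampling one day changes the latter by at most $2L/(N\lambda)$, so its variance is $O(1/N)$ by the Efron–Stein inequality. Thus $\gamma_s$ concentrates, and so does the bounded variable $h_s$. ∎

### Step 3. Proof of Theorem 2

Passing to a subsequence does not change $g$ or $\psi$. We may therefore assume that the model is regular and that the bounded sequences below converge.

*Sufficiency.* Since $GW=1-\lambda G$,

$$\mathbb E\,\tau[\tilde G]-\lambda\,\mathbb E\,\tau[\tilde GG]=\frac1n\sum_{s\in I}\frac1N\,\mathbb E\,y_s^\top\tilde GGy_s .$$

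By (S2), the term of day $s$ is the expectation of $N^{-1}y_s^\top\tilde G^{(s)}G^{(s)}y_s$ times a factor. This factor is $1-h_s$ for an unshared day and $(1-h_s)(1-\tilde h_s)$ for a shared day.

The quadratic form is uniformly integrable by (U1), so the factors can be replaced by their limits $b$ and $b\tilde b$. Its expectation is $\mathbb E\,\tau[\tilde G^{(s)}G^{(s)}C]$, which tends to $\chi$ by (S1). Hence $\tilde g-\lambda\psi=b(1-t+t\tilde b)\chi$, which is the first equation of (7). Exchanging the periods gives the second. The same $\chi$ appears because $\tau[G\tilde GC]=\tau[\tilde GGC]$.

*Necessity.* Choose the subsequence so that $\operatorname{Var}h_s(\lambda)$ tends to its limit superior. Use the identity

$$\tilde\lambda^2\tilde G=\tilde\lambda-\tilde W+k(\tilde W),\qquad k(\nu)=\frac{\nu^2}{\nu+\tilde\lambda}.$$

We claim that $\sup_N\mathbb E\,\tau[k(W)]\to0$ as $\tilde\lambda\to\infty$. Build $W'$ from the vectors $y'=\mathbf 1_{C\le L}\,y\,\mathbf 1_{\|y\|^2\le LN}$. Then

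$$\mathbb E\,\tau[W'^2]\le(1+N/n)L^2,\qquad \mathbb E\|W-W'\|_1\le2\bigl(\mathbb E\|y-y'\|^2/N\bigr)^{1/2}.$$

By regularity, the second bound tends to zero as $L\to\infty$, uniformly in $N$. The function $k$ is 1-Lipschitz on $[0,\infty)$, so $|\tau[k(W)]-\tau[k(W')]|\le\|W-W'\|_1$ by Lidskii's inequality. Since $k(\nu)\le\nu^2/\tilde\lambda$, the claim follows.

Let $\bar\gamma=\lim\mathbb E\gamma_s$. By (S1), $\bar\gamma=q\lim\mathbb E\,\tau[GC]$. Separating shared from unshared days in $\mathbb E\,\tau[G\tilde W]$, we obtain

$$\lim_{\tilde\lambda\to\infty}(\tilde\lambda^2\psi-\tilde\lambda g)=-t(1-\lambda g)-(1-t)\frac{\bar\gamma}q .$$

On the other hand, $\tilde\lambda\tilde g\to1$ and $\tilde\theta\to1$, so (3) gives

$$\tilde\lambda^2\psi_{\rm d}-\tilde\lambda g=\frac{\tilde\lambda\theta(\lambda g-\tilde\lambda\tilde g)}{\tilde\lambda\tilde\theta-\lambda\theta}\ \longrightarrow\ -t(1-\lambda g)-(1-t)\frac{1-\lambda g}{b}.\tag{S3}$$

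As $1-\lambda g=(1-b)/q$, the left side of (6) equals $\frac{1-t}q(1+\bar\gamma-1/b)$. Put $Z=1-h_s\in(0,1]$. Then $1/Z=1+\gamma_s$, $\mathbb EZ\to b$, and

$$\mathbb E\frac1Z-\frac1{\mathbb EZ}=\mathbb E\frac{(Z-\mathbb EZ)^2}{Z\,(\mathbb EZ)^2}\ge\operatorname{Var}Z .$$

This proves (6), and hence necessity.

*Independent entries.* Apply only the projection of Lemma 1, and check the hypothesis of Lemma 2. Replacing $y$ by $\mathbf 1_{C\le L}\,y$ changes $y^\top Ay/N$ by at most $2\sqrt{\epsilon(L)}$ in $L^1$. It remains to consider $\varepsilon^\top B\varepsilon/N$ with $\|B\|\le L$. The off-diagonal part has variance at most $2L^2/N$. The centred diagonal part is $N^{-1}\sum_iB_{ii}(\varepsilon_i^2-1)$, which tends to zero in $L^1$ by truncation of $\varepsilon_i^2$. ∎

### Step 4. Proof of Theorem 3

As in [11], we first replace ranks by scores. Let $F_i$ be the marginal distribution functions, and put $y_{is}=\sqrt3\,(2F_i(x_{is})-1)$. Given $x_{is}$, its rank minus one is binomial with parameters $n-1$ and $F_i(x_{is})$. The standardized rank therefore differs from $y_{is}$ by $O(1/n)$ in mean square. By Cauchy–Schwarz,

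$$\mathbb E\|S-W\|_1=O(n^{-1/2}).\tag{S4}$$

So $(S,\tilde S)$ and $(W,\tilde W)$ have the same $g$ and $\psi$. This holds for any copula.

For Gaussian data, $y=\varphi(x)$ coordinatewise, where $\varphi=\sqrt3(2\Phi-1)$ and $\Phi$ is the normal distribution function. We have $\varphi^2\le3$ and $\varphi'^2\le2$. In particular, (U1) is automatic.

*No market mode.* For symmetric $A$ with $\|A\|\le1$, the Gaussian Poincaré inequality gives

$$\operatorname{Var}(y^\top Ay)\le24N\|\Sigma\|.\tag{S5}$$

If $\|\Sigma\|=o(N)$, Lemma 2 applies to $Qy$. Lemma 1 and Theorem 2 then give the formula.

*A market mode.* Suppose that the formula holds, and that $\|\Sigma\|\ge c_0N$ along a subsequence, with $c_0>0$. Write $x=\beta f+x'$, where $\beta$ is a top eigenvector of $\Sigma$ with $\|\beta\|^2=\|\Sigma\|$, and $f$ is standard normal and independent of $x'$. Then $|\beta_i|\le1$.

Pass to a subsequence on which the empirical law of the $|\beta_i|$ tends to a law $\varrho$. Choose $\delta_N\to0$ so slowly that $J=\{i:|\beta_i|>\delta_N\}$ satisfies

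$$|J|/N\to\varrho((0,1])\ge c_0 .$$

Let $P_J$ be the coordinate projector onto $J$, and let $\sigma=P_J\operatorname{sgn}\beta$. If $E$ is the kernel of the projector in Lemma 1, let $Q$ be the orthogonal projector with kernel $P_JE+(1-P_J)E+\mathbb R\sigma$. It has corank $o(N)$, commutes with $P_J$ and annihilates $\sigma$. The vectors $Qy$ form a regular model.

By Theorem 2 and (S2), $\gamma_s$ concentrates in this model for every $\lambda$. The difference $\|Qy_s\|^2/n-\lambda\gamma_s$ is nonnegative. Apply (S1) to $A=1-\lambda G^{(s)}$, which satisfies $\|A\|\le1$ and $\mathbb E\|A\|_1\le1/\lambda$. This bounds the mean of the difference by $(N/n)(L/\lambda+\epsilon(L))$. Taking $L$ and then $\lambda$ large, we find that the bounded variable

$$\zeta(x)=\|Q\varphi(x)\|^2/N$$

has variance tending to zero. For fixed $w>0$, shifting $f$ by $w$ gives

$$\mathbb E\,\zeta(x+w\beta)=\mathbb E\bigl[\zeta(x)e^{wf-w^2/2}\bigr]=\mathbb E\,\zeta(x)+o(1).$$

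Split $\zeta=\zeta_J+\zeta_{J^c}$ according to the coordinates. The shift changes $\zeta_{J^c}$ by $O(w\delta_N)$. Hence

$$\mathbb E\,\zeta_J(x+w\beta)=\mathbb E\,\zeta_J(x)+o(1).\tag{S6}$$

The second moment matrix of $y$ is $C=\frac6\pi\arcsin(\Sigma/2)$, taken entrywise. The Taylor coefficients of $\arcsin$ are nonnegative, so the Schur product theorem gives $C\ge\frac3\pi\Sigma$. The right side of (S6) is therefore at least $3\kappa c_0/\pi-o(1)$.

Since $Q\sigma=0$, the left side is at most

$$\frac1N\sum_{i\in J}\mathbb E\bigl(\varphi(x_i+w\beta_i)-\sqrt3\,\sigma_i\bigr)^2\ \longrightarrow\ \int_{(0,1]}\mathbb E\bigl(\varphi(x_1+wv)-\sqrt3\bigr)^2\,\varrho(dv).$$

This tends to zero as $w\to\infty$, a contradiction. ∎

### Step 5. Proof of Theorem 4

**Lemma 3.** *Fix $M$, and let $Y_s$ be i.i.d. $N\times M$ matrices with uniformly bounded entries. Suppose that, given a label, the rows of $Y_s$ are i.i.d. and centred with covariance $\Gamma$, whose law does not depend on $N$. Then $W=n^{-1}\sum_{s\in I}Y_sY_s^\top$ and its analogue $\tilde W$ satisfy (9) and (10), with $c=0$ and $\mathcal T=\Gamma$.*

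*Proof.* If $A$ has bounded norm and is independent of day $s$, each entry of $N^{-1}Y_s^\top AY_s-\tau[A]\Gamma$ has mean square $O(1/N)$. By Efron–Stein, $\tau[G^{(s)}]$ and $\tau[\tilde G^{(s)}G^{(s)}]$ concentrate. Omitting day $s$ changes them by $O(1/N)$. Also,

$$GY_s=G^{(s)}Y_s\bigl(1+n^{-1}Y_s^\top G^{(s)}Y_s\bigr)^{-1},$$

and the last factor has norm at most one. Expand $\tau[GW]$ and $\tau[\tilde GGW]$ over days, as in Step 3. Every limit point satisfies

$$1-\lambda g=g\,\mathbb E\operatorname{Tr}\frac{\Gamma}{1+qg\Gamma},$$

$$\tilde g-\lambda\psi=\psi\,\mathbb E\operatorname{Tr}\Bigl[\frac{\Gamma}{1+qg\Gamma}\Bigl(1-t+\frac t{1+q\tilde g\Gamma}\Bigr)\Bigr].$$

The first equation has a unique positive solution, because its left side decreases in $g$ and its right side is nondecreasing. The second then determines $\psi$, and shows that $1/\psi$ is affine in $t$.

At $t=0$, the two equations give $\psi=g\tilde g$. At $t=1$ the periods can be taken equal, and the resolvent identity gives $\psi=(g-\tilde g)/(\tilde\lambda-\lambda)$. This proves (9). ∎

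*Spearman.* Use (S4), and subtract from $y_s$ its mean given $f_s$, as in [12]. This mean is a multiple of the vector $\mathbf 1$, so $W$ changes by rank at most two. Lemma 3 applies with $M=1$ and $\Gamma=\xi(f)$.

*Kendall.* Subtract $m(f_s,f_r)\mathbf 1$ from each sign vector. This changes $K$ by rank at most two; call the result $K^\circ$. Write $a^i_{sr}=a(x_{is};f_s,f_r)$.

For $i\ne j$, insert (8) into $K^\circ_{ij}$. The pair $\{s,r\}$ contributes $a^i_{sr}a^j_{sr}+a^i_{rs}a^j_{rs}$ and seven other bounded terms. Given the labels, coordinates $i$ and $j$ are independent. Each of the seven terms therefore has mean zero when day $s$ alone, or day $r$ alone, is integrated out. So the remainders from different pairs are orthogonal, and

$$K^\circ_{ij}=\frac2n\sum_s\frac1{n-1}\sum_{r\ne s}a^i_{sr}a^j_{sr}+O_{L^2}(1/n).$$

Attach to each day $M$ further independent labels $f_{s1},\dots,f_{sM}$, the same for both periods. Put

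$$(Y_s)_{i\ell}=\sqrt{2/M}\;a(x_{is};f_s,f_{s\ell}),$$

and define $W$ as in Lemma 3. The double sum above differs from $W_{ij}$ by $\frac2n\sum_sD_s$. Here $D_s$ is a difference of two empirical means of the same bounded function, over $n-1$ and over $M$ i.i.d. labels. Thus $\mathbb ED_s^2=O(1/n+1/M)$. Given all the labels, the $D_s$ are independent and centred. It follows that

$$\mathbb E(K^\circ_{ij}-W_{ij})^2=O\bigl(n^{-2}+(nM)^{-1}\bigr).$$

The diagonal entry $K^\circ_{ii}$ is a bounded U-statistic, and converges in $L^2$ to $2\mathbb Ea^2+\mathbb Ee^2$. Similarly, $W_{ii}\to2\mathbb Ea^2$. Therefore

$$\limsup_N\mathbb E\,\tau\bigl[(K^\circ-c-W)^2\bigr]=O(1/M).$$

By the resolvent identity, all limit points of $g$ and $\psi$ for $K$ are within $O(M^{-1/2})$ of the limits for $W+c$. Letting $M\to\infty$ shows that they converge. Equation (9) is invariant under shifts and passes to the limit.

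The matrix $\Gamma$ has the same nonzero eigenvalues as the operator $\frac2M\sum_\ell a(\cdot\,;f,f_\ell)\otimes a(\cdot\,;f,f_\ell)$. By the law of large numbers in the trace class, this operator tends to $\mathcal T_f$ in trace norm. The traces are uniformly bounded, so (10) follows.

*Comparison with (3).* Subtracting a multiple of the identity only changes $c$ in (10). Let $\bar m=c+\mathbb E\operatorname{Tr}\mathcal T$. Then $1/\tilde g=\tilde\lambda+\bar m+o(1)$ as $\tilde\lambda\to\infty$, and (9) gives

$$\tilde\lambda^2\psi-\tilde\lambda g\ \longrightarrow\ -t(1-\lambda g)-(1-t)\bar mg .\tag{S7}$$

Suppose that $t<1$ and that $\psi=\psi_{\rm d}$ for large parameters. Comparing (S7) with (S3) gives $1-\lambda g=\bar mgb$, that is, $1/g=\lambda+\bar m/(1+q\bar mg)$. This holds for all small $g>0$. Matching powers of $g$ with (10), we get

$$\mathbb E\operatorname{Tr}\mathcal T^k=\bar m^k\qquad(k\ge2).$$

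For Spearman, $\bar m=\mathbb E\xi$, so the case $k=2$ forces $\xi$ to be constant. Conversely, if $\xi$ is constant, Lemma 2 applies to the centred scores and the Gaussian formula holds.

For Kendall, we obtain $\mathbb E\operatorname{Tr}\mathcal T^2(\mathcal T-\bar m)^2=0$. So almost surely every nonzero eigenvalue of $\mathcal T_f$ equals $\bar m$. In the equicorrelated Gaussian model,

$$\operatorname{Tr}\mathcal T_f=8\,\mathbb E_{f'}\operatorname{Var}_\varepsilon\Phi\Bigl(\varepsilon+\sqrt{\tfrac\rho{1-\rho}}\,(f-f')\Bigr).$$

This is positive for every $f$ and tends to zero as $|f|\to\infty$, which is a contradiction. ∎

### Step 6. Proof of Theorem 5 and sharpness of Theorem 1

We use two published results.

- **Marchenko–Pastur [16].** Let $Z$ be a standard Gaussian $N\times n$ matrix. Let $\Xi$ be diagonal and independent of $Z$, with i.i.d. entries distributed as $\xi$. The spectrum of $Z\Xi Z^\top/n$ converges in probability to the law given by the Spearman case of (10).
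- **Bai–Zhou [7, Theorem 1.1].** Suppose that $\|C\|$ is bounded, that the spectrum of $C$ tends to a law $H$, and that $\mathbb E|y^\top Ay-\operatorname{Tr}AC|^2=o(N^2)$ for all deterministic $A$ of bounded norm. Then the spectrum of $W$ converges to a law $\mathrm{MP}_q(H)$ depending only on $q$ and $H$.

*Part (a).* Let $\mu$ be the Spearman spectrum of the exchangeable model. We first find $H$ on $[0,1]$ with $\mu=\mathrm{MP}_q(H)$, by a matrix form of free compression [17].

Since $q\le1$, we may take $N\le n$ in this auxiliary construction. In the polar decomposition $Z=(ZZ^\top)^{1/2}U$ the two factors are independent. Put $D=U\Xi U^\top$. Then $0\le D\le1$, and $D$ is independent of $ZZ^\top$. Moreover,

$$Z\Xi Z^\top=(ZZ^\top)^{1/2}D\,(ZZ^\top)^{1/2}$$

has the same eigenvalues as $D^{1/2}ZZ^\top D^{1/2}$. This is the identity of eigenvalue laws stated in Section VI.

The expected Lévy distance between the normalized spectrum and $\mu$ tends to zero. We can therefore fix realizations of $D$ for which its conditional expectation tends to zero. Along a subsequence their spectra converge to some $H$ on $[0,1]$, and Bai–Zhou gives $\mu=\mathrm{MP}_q(H)$.

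Now choose $d_j\in[0,1]$, for $j\le\lfloor\sqrt N\rfloor$, with empirical law tending to $H$. Give sector $j$ the correlation $2\sin(\pi(1-d_j)/6)$. The corresponding block of the second moment matrix of the scores is

$$d_jI+(1-d_j)\mathbf 1\mathbf 1^\top .$$

After the sector means are projected out, this matrix has norm at most one and limiting spectrum $H$. Since $\|\Sigma\|=O(\sqrt N)$, the bound (S5) verifies the Bai–Zhou condition. By (S4) and Lemma 1, the limiting Spearman spectrum is $\mu$.

By Theorem 3, the sector model obeys (3) along every convergent subsequence, so its overlap measure converges. By Theorem 4, the exchangeable model does not obey (3). As $g$ is the same for both, their overlap measures differ. The last assertion of (a) follows from (12).

*Parts (b) and (c).* The empirical spectrum converges to $\mu$ in probability, by Efron–Stein and (S4). Hence

$$\lim_N\mathbb E\,\tau[(P+R-1)^2]=\int_{(0,\infty)}\frac{\lambda^2}{(\nu+\lambda)^2}\,\mu(d\nu),$$

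which tends to zero with $\lambda$. It follows that $\mathcal O$ exists and that

$$\alpha\mathcal O=2\alpha-1+\pi_0,\qquad \pi_0:=\Pi(\{(0,0)\}).$$

By dominated convergence, $\pi_0$ is the limit of $\lambda\tilde\lambda\psi$ as $\lambda,\tilde\lambda\to0$.

As $N\to\infty$ and then $\lambda\to0$, both $r_1$ and $r_2$ tend to $1-\alpha$. Inequality (4), which transfers to Spearman matrices by (S4), gives

$$\pi_0\ge\frac{(1-\alpha)^2}{1-t\alpha}.\tag{S8}$$

This is equivalent to $\mathcal O\ge1-\Delta$. The bound $\mathcal O\le1$ is immediate.

In the two-regime model, $\xi=p^2$ with probability $p$, and $\xi=0$ otherwise. Equation (10) reads

$$1=\lambda g+\frac{p^3g}{1+qp^2g}.$$

Thus $\lambda g\ge1-\alpha$, so $g\to\infty$ and $\lambda g\to1-\alpha$ as $\lambda\to0$. Call this spectrum $\mu_\alpha$. Taking $\tilde\lambda=2\lambda\to0$ in (9), we get

$$\frac1{\pi_0}=\frac{1-t}{(1-\alpha)^2}+\frac t{1-\alpha},$$

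which is equality in (S8). With $\alpha=1-r_1$, the scores of this model also give equality in (4) and (5) in the limit $N\to\infty$, $\lambda\to0$. This completes the proof of Theorem 1.

The sector model supplied by part (a) has spectrum $\mu_\alpha$ and obeys (3). As $\tilde\lambda=2\lambda\to0$, both $b$ and $\tilde b$ tend to $1-q\alpha>0$. Hence $\tilde\theta/\theta\to1$, and (3) gives $\pi_0=1-\alpha$, that is, $\mathcal O=1$.

Any prediction from $(\mu_\alpha,q,t)$ is the same for these two models, so it errs by at least $\Delta/2$ on one of them. By (11), the prediction $1-\Delta/2$ never errs by more. ∎
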